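# Stochastic moments dynamics at zero temperature: a critical dimension for ergodicity and global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic moments dynamics of Germain and Monmarché perturbs a Wasserstein gradient descent by finitely many Brownian motions, shared by all particles. We study its long-time behavior when this is the only noise, so that the equation has no smoothing effect. We consider a smooth energy on the torus $\mathbb T^d$ and any noise intensity. We perturb the trigonometric moments up to a large degree, using the regularized dynamics with a large regularization parameter.

If $d\le 3$, the measure almost surely collapses to a moving Dirac mass, whatever the energy. If $d\ge5$, a trajectory with non-atomic initial condition is almost surely dense in the Wasserstein space; for a convex energy and a small intensity, its expected energy eventually stays close to the minimum. We also prove that there is a unique invariant law on non-atomic measures, reached exponentially fast from bounded densities, in two cases: when $d\ge 11$, and when $d\ge5$, the regularization parameter is infinite and the energy is nonlinear only through the perturbed moments. In both cases the system of $N$ particles approaches this law, up to an error $N^{-c}$, at a rate independent of $N$.

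## 1 Introduction

### 1.1 Motivation

On a compact manifold, a Brownian perturbation of any intensity makes a gradient descent ergodic. The perturbed descent visits every well, and it spends most of its time at low energy if the intensity is small. One would like the same to hold when an energy $F$ is minimized over probability measures by the Wasserstein gradient descent
$$\partial_t\mu_t=\nabla\cdot\big(\mu_t\nabla F'(\mu_t,\cdot)\big),\tag{1}$$
where $F'$ is the linear derivative of $F$. This equation describes for instance the training of two-layer networks [11]. It may have many stationary solutions, even if $F$ is convex. Giving each particle its own Brownian motion leads to the granular media, or mean-field Langevin, equation
$$\partial_t\rho_t=\varepsilon\Delta\rho_t+\nabla\cdot\big(\rho_t\nabla F'(\rho_t,\cdot)\big).\tag{2}$$
This settles the convex case [10, 27]. However, (2) is deterministic, so it does not explore a non-convex landscape.

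Germain and Monmarché [17] proposed a finite-dimensional noise which survives the mean-field limit. Their stochastic moments dynamics (SMD) randomizes finitely many moments $\mu_t(f)$, by moving all the particles along $\nabla f$ with the same Brownian motion. They construct the process, prove propagation of chaos, and leave its ergodicity open. In [28] this noise is added to several particle optimizers, some of which have no other source of randomness. We study this situation, which we call *zero temperature*: equation (1) perturbed by the SMD noise alone.

The known ergodicity results do not cover it. The works [14, 26] treat a common noise which is constant in space, under convexity or attractivity assumptions. The work [18] requires a positive diffusivity and a strong divergence-free noise, and the invariant law is then concentrated on the uniform density. The processes of [2, 13] are defined in dimension one and use an infinite-dimensional noise. The finite-dimensional sampler of [24] works at positive temperature. At zero temperature, $\mu_t$ is the image of $\mu_0$ by a homeomorphism. Nothing is smoothed and atoms are conserved. The common noise may also synchronize the particles; see [19] for synchronization in McKean–Vlasov equations.

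We work on the torus with a smooth energy, sufficiently many trigonometric moments and a sufficiently regularized SMD. In this setting we prove three results.

- For $d\le3$ the measure always collapses. For $d\geq 5$, non-atomic trajectories are dense, and therefore come arbitrarily close to the global minimizers (Theorem 1).
- For $d\ge5$ and convex $F$, the common noise does the work of the independent noises in (2), uniformly over large times (Theorem 2).
- The process is exponentially ergodic on diffuse measures, for every smooth energy if $d\ge11$, and under a structural condition if $d\ge5$ (Theorem 3).

To our knowledge, Theorem 3 is the first ergodicity result on diffuse measures for a non-convex, first-order Wasserstein gradient flow driven by finitely many common Brownian motions.

Several ideas come from elsewhere. The sign change at $d=4$ of the top Lyapunov exponent of potential isotropic flows is due to Le Jan [23] and Baxendale and Harris [5]. Negative powers of the distance are classical Lyapunov functions for two-point motions [6]. That high-frequency transport noise acts as a Laplacian was shown in [15, 16]. Dissipation of negative Sobolev norms by incompressible random flows appears in [7, 12, 25]. Our last step is the weak Harris argument of [20], with a generalized coupling as in [8]. The main difficulty here is that the flow is compressible and depends on the transported measure. In particular the two-point motion is not Markovian, and comparing two solutions costs a derivative.

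### 1.2 The role of the dimension

Here is an informal explanation. Take for $f$ the Fourier modes of frequency at most $K$, and consider two particles at a small separation $z$. The mode $k$ moves $z$ in the direction $k$, with an amplitude proportional to $k\cdot z$. For a rotation-invariant distribution of frequencies, the mean of $k_1^4$ is three times the mean of $k_1^2k_2^2$. The variance along $z$ is thus three times the variance in each of the $d-1$ transverse directions. By Itô's formula, $\ln|z|$ has a drift proportional to
$$\varepsilon K^2\big((d-1)-3\big)=\varepsilon K^2(d-4).$$
For large $K$ and $d\neq4$ this dominates the effect of $F$. The factor $3$ comes from the fact that the SMD moves particles along gradients.

### 1.3 Overview of the work

Section 2 defines the process and states the results. Section 3 studies the motion of two particles and proves Theorems 1 and 2. Section 4 proves Theorem 3. Examples are given in Section 5, and four technical lemmas are proved in the appendix.

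### 1.4 General notations

The torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure, and $|z|$ is the distance from $z$ to $0$. We write $\mathcal P$ for the compact space of probability measures on $\mathbb T^d$, and $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances. The Wasserstein distance of order one between laws on $(\mathcal P,\mathcal W_1)$ is denoted by $\mathbb W$.

Sobolev norms are $\|u\|_{H^r}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^r|\hat u(\xi)|^2$. We fix $s=d+2$, so that $\mathcal P$ is bounded in $H^{2-s}$ and $\|\mu-\nu\|_{H^{-s}}\le C\mathcal W_1(\mu,\nu)$. The projection on the frequencies $|\xi|\le L$ is $J_L$. For vector fields $Y,Y'$ we set
$$A_Yu=\nabla\cdot(Yu),\qquad A_{Y,Y'}u=\sum_{i,j}\partial_i\partial_j(Y_iY'_ju).$$
The coefficients of a real Itô process $R$ are denoted by $dR=\mathsf DR\,dt+\mathsf MR\cdot dW$.

## 2 Definition of the process and main results

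**Assumption 1.** The energy $F:\mathcal P\to\mathbb R$ has a linear derivative $F'(\mu,x)$ which is smooth in $x$. For every $n$, the drift $\tilde b_\mu=-\nabla F'(\mu,\cdot)$ satisfies
$$\|\tilde b_\mu-\tilde b_\nu\|_{\mathcal C^n}\le C_n\|\mu-\nu\|_{H^{-s}}.$$

This covers all smooth confining and interaction potentials, and all smooth functions of finitely many smooth moments. It is in force throughout the paper.

For $K\ge2$, let $\mathcal Z_K=\{k\in\mathbb Z^d:0<|k|\le K\}$, and define $q\asymp K^{-d-2}$ by $q\sum_{\mathcal Z_K}kk^T=I_d$. Let $f^K$ be the family of functions $\sqrt{2q}\cos(k\cdot x)$ and $\sqrt{2q}\sin(k\cdot x)$, with one $k$ in each pair $\pm k$ of $\mathcal Z_K$. Then
$$\nabla f^K(x)\nabla f^K(y)^T=Q_K(x-y),\qquad Q_K(z):=q\sum_{k\in\mathcal Z_K}kk^T\cos(k\cdot z).$$
We also fix a finite, possibly empty, family $g$ of smooth functions. The observable is $f=(f^K,\theta g):\mathbb T^d\to\mathbb R^p$, with a weight $\theta\in(0,1]$.

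For a noise intensity $\varepsilon>0$ and a regularization parameter $\eta\in[1,\infty]$, set
$$M_\mu=\big(I_p+\eta^{-1}\mu(\nabla f^T\nabla f)\big)^{-1},\qquad S_\mu=\nabla f\,M_\mu,\qquad b^\eta_\mu=-\frac\varepsilon\eta\,S_\mu\,\mu\big(S_\mu S_\mu^T:\nabla^2f\big).$$
Given a $p$-dimensional Brownian motion $W$, we study
$$dX_t(x)=(\tilde b_{\mu_t}+b^\eta_{\mu_t})(X_t(x))\,dt+\sqrt{2\varepsilon}\,S_{\mu_t}(X_t(x))\,dW_t,\qquad X_0(x)=x,\quad\mu_t=(X_t)_\#\mu_0.\tag{3}$$
For $\eta<\infty$, this is the regularized SMD of [17, Section 5.2], with moment drift $0$, moment diffusion matrix $\sqrt{2\varepsilon}\,\eta I_p$ and no idiosyncratic noise. For $\eta=\infty$ we have $S_\mu=\nabla f$ and $b_\mu^\eta=0$. If $\mu_0$ is the empirical measure of $N$ points, (3) is exactly the system of $N$ particles.

The coefficients are smooth in $x$ and Lipschitz in $\mu$. Hence (3) has a unique global strong solution [9, Chapter 2], and $X_t$ is a homeomorphism [22, Chapter 4]. The process $(\mu_t)$ is Markov, with semigroup denoted by $P_t$. By Grönwall's lemma, two solutions driven by the same $W$ satisfy
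$$\mathbb E\,\mathcal W_2(\mu_t,\nu_t)^2\le e^{C't}\,\mathcal W_2(\mu_0,\nu_0)^2,\tag{4}$$
where $C'$ depends on all the parameters. In particular $P_t$ is Feller.

Fix $d,F,g$ and $\varepsilon$. We say that a statement holds **for large parameters** if there is $K_0$ and, for each $K\ge K_0$, there is $\eta_0$, such that it holds for all $\eta\in[\eta_0,\infty]$ and $\theta\in(0,1/\eta_0]$. Since $Q_K(0)=I_d$, each particle then feels a noise of intensity close to $\varepsilon$, however large $K$ is.

**Theorem 1 (Critical dimension).** *Let $\varepsilon>0$. For large parameters, the following holds.*

1. *If $d\le3$, then for every $\mu_0\in\mathcal P$, almost surely, $\mathcal W_1(\mu_t,\delta_{X_t(0)})\to0$ as $t\to\infty$.*
2. *If $d\ge5$, then for every non-atomic $\mu_0$, almost surely, every element of $\mathcal P$ is a limit point of $\mu_t$ as $t\to\infty$. In particular $\liminf_{t\to\infty}F(\mu_t)=\min F$ almost surely.*

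Convexity is understood along linear interpolations.

**Theorem 2 (Convex energies).** *Let $d\ge5$ and let $F$ be convex. There is $C_F$, depending only on $d$ and $F$, with the following property. For each $\varepsilon\in(0,1/2]$ there is $N_0$ such that, for large parameters and for every $\mu_0$ with no atom heavier than $1/N_0$,*
$$\limsup_{t\to\infty}\mathbb E F(\mu_t)\le\min F+C_F\,\varepsilon\ln(1/\varepsilon).$$

This applies in particular to any system of $N\ge N_0$ particles with distinct initial positions. For ergodicity we need one more condition.

**Assumption 2.** One of the following holds.

- (E.1) $d\ge11$.
- (E.2) $d\ge5$, $\eta=\infty$, and $F(\mu)=\mu(U)+\Phi(\mu(g))$ with smooth $U$ and $\Phi$.

**Theorem 3 (Ergodicity).** *Let $\varepsilon>0$. Under Assumption 2 and for large parameters, the process has exactly one invariant law $\Pi$ which gives full mass to non-atomic measures. Its support is $\mathcal P$. There are $C>0$ and $c\in(0,1]$, depending on all the parameters, such that for every $\mu_0\in\mathcal P$ and $t\ge0$,*
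$$\mathbb W\big(\mathrm{Law}(\mu_t),\Pi\big)\le C\Big(e^{-t}+\mu_0^{\otimes2}\big(|x-y|\le e^{-t/5}\big)\Big)^c.\tag{5}$$

The right side of (5) tends to zero for every non-atomic $\mu_0$, and does so exponentially fast if $\mu_0$ has a bounded density. Now let $\pi^N_t$ be the empirical measure of $N$ particles, initially independent with a common bounded density. Then (5) and Jensen's inequality give, with new constants independent of $N$ and $t$,
$$\mathbb W\big(\mathrm{Law}(\pi^N_t),\Pi\big)\le C\big(e^{-ct}+N^{-c}\big).$$

**Remark.** Some restriction on atoms is necessary, since the Dirac masses form a compact invariant set. We do not treat $d=4$ or small values of $\eta$. For $5\le d\le10$ we do not prove uniqueness outside (E.2). The thresholds $K_0,\eta_0$ and the rates are not explicit.

The proof of Theorem 3 has four steps.

1. The two-point motion gives a Lyapunov function, namely a Riesz energy of $\mu_t$.
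2. We build a negative Sobolev norm which the noise dissipates at every nonzero frequency.
3. We shift the Brownian motion of a second solution so that both solutions have almost the same drift. Their difference then decays. High frequencies are handled by the second step, and low frequencies by comparison with a parabolic equation.
4. The shift has a finite cost, which allows a Harris argument.

**Conventions for the proofs.** Unless stated otherwise, $C$ and $c$ depend only on $d,F,g,\varepsilon$. Constants $C_K$ may also depend on $K$, but not on $\eta$ or $\theta$. We fix an integer $m=m(d)$ larger than the number of derivatives used in the estimates below.

Let $S^0=(\nabla f^K,0)$. Since $0\le M_\mu\le I_p$, the resolvent identity gives
$$\begin{aligned}\|S_\mu-S^0\|_{\mathcal C^m}+\|b^\eta_\mu\|_{\mathcal C^m}&\le C_K/\eta_0,\\ \|S_\mu-S_\nu\|_{\mathcal C^m}+\|b_\mu^\eta-b_\nu^\eta\|_{\mathcal C^m}&\le C_K\,\eta^{-1}\|\mu-\nu\|_{H^{-s}}.\end{aligned}\tag{6}$$
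We always take $\eta_0$ so large that the finitely many quantities $C_K/\eta_0$ which occur are at most $e^{-K}$.

Write $B=\tilde b_{\mu_t}+b^\eta_{\mu_t}$, let $S_j$ be the columns of $S=S_{\mu_t}$, and let $\Delta_S=\sum_jA_{S_j,S_j}$. Then $\Delta_{S^0}=\Delta$, and
$$d\mu_t=(-A_B\mu_t+\varepsilon\Delta_S\mu_t)\,dt-\sqrt{2\varepsilon}\sum_jA_{S_j}\mu_t\,dW^j_t.\tag{7}$$

## 3 Proofs of Theorems 1 and 2

### 3.1 The motion of two particles

Let $\Gamma_K=I_d-Q_K$ and, for $0<|z|\le 1$, let $\ell_K(z)=z\cdot\Gamma_K(z)z/|z|^2$. The next lemma is the rigorous version of Section 1.2. It is proved in Appendix 6.1.

**Lemma 4.** *Let $\kappa>0$. There are $C,c,r_0>0$ such that, for all large $K$:*

1. $|Q_K(z)|\le C\min(1,(K|z|)^{-1})$*;*
2. *for $0<|z|\le1$, $\ \operatorname{tr}\Gamma_K(z)\ge c\min(1,K^2|z|^2)$ and $\ell_K(z)\le(\frac3{d+2}+\kappa)\operatorname{tr}\Gamma_K(z)$;*
3. *for $0<|z|\le r_0/K$, $\ \ell_K(z)\ge(\frac3{d+2}-\kappa)\operatorname{tr}\Gamma_K(z)$;*
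4. *$\Gamma_K(z)$ is positive definite for every $z\neq0$.*

In this subsection, the drift in (3) may be replaced by any adapted field bounded by $C$ in $\mathcal C^1$. For $x\ne y$, let $Z_t=X_t(x)-X_t(y)$, which never vanishes. By (6), its diffusion matrix is $4\varepsilon\Gamma_K(Z)+O(|Z|^2)$. Hence, for $\varphi$ smooth outside the origin,
$$\begin{aligned}\mathsf D\varphi(Z)&=2\varepsilon\,\Gamma_K(Z):\nabla^2\varphi(Z)+O\big(|Z||\nabla\varphi(Z)|+|Z|^2|\nabla^2\varphi(Z)|\big),\\|\mathsf M\varphi(Z)|&\le CK|Z||\nabla\varphi(Z)|,\end{aligned}\tag{8}$$
with constants independent of $K$. For $\alpha\in\mathbb R$ and $0<|z|\le1$,
$$\Gamma_K(z):\nabla^2|z|^{-\alpha}=\alpha|z|^{-\alpha-2}\big((\alpha+2)\ell_K(z)-\operatorname{tr}\Gamma_K(z)\big).\tag{9}$$

We use $\alpha=1/4$ when $d\ge5$, and also $\alpha=9/4$ when $d\ge11$. In both cases $3(\alpha+2)<d+2$. Let $\varphi_\alpha\ge1/2$ be even, smooth outside $0$, and equal to $|z|^{-\alpha}$ for $|z|\le1$. Define
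$$V_\alpha(\mu)=\iint\varphi_\alpha(x-y)\,\mu(dx)\mu(dy).$$
This function is lower semicontinuous, and is infinite if $\mu$ has an atom. The periodic Bessel kernel of order $d-\alpha$ is nonnegative and bounded by $C\varphi_\alpha$, so
$$\|\mu\|^2_{H^{-(d-\alpha)/2}}\le CV_\alpha(\mu).\tag{10}$$

**Lemma 5.** *For these values of $\alpha$ and for large parameters,*
$$\mathbb E\varphi_\alpha(Z_t)\le e^{-t}\varphi_\alpha(x-y)+C_*,$$
*with $C_*$ independent of $K$. If $V_\alpha(\mu_0)<\infty$, then $V=V_\alpha(\mu_t)$ is a continuous Itô process with $\mathsf DV\le C_*-V$ and $|\mathsf MV|\le CKV$.*

*Proof.* Apply Lemma 4 with $\kappa$ so small that $(\alpha+2)(\frac3{d+2}+\kappa)<1$. When $|Z|\le1$, (8) and (9) give
$$\mathsf D\varphi_\alpha(Z)\le\big(C-c\min(K^2,|Z|^{-2})\big)\varphi_\alpha(Z).$$
For large $K$, this is at most $-\varphi_\alpha(Z)$ on a neighborhood of $0$ independent of $K$. Outside this neighborhood the drift is bounded by $C$, because $\Gamma_K$ is bounded. Thus $\mathsf D\varphi_\alpha(Z)\le C_*-\varphi_\alpha(Z)$ and $|\mathsf M\varphi_\alpha(Z)|\le CK\varphi_\alpha(Z)$.

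The coefficients of $\ln\varphi_\alpha(Z)$ are bounded by $C_K$, so $\mathbb E\sup_{t\le T}\varphi_\alpha(Z_t)^2\le C_{K,T}\,\varphi_\alpha(x-y)^2$. This justifies taking expectations. It also justifies integrating against $\mu_0^{\otimes2}$ by the stochastic Fubini theorem. ∎

By Lemma 5 and dominated convergence, for every $\mu_0$ and every $R>0$,
$$\limsup_{t\to\infty}\mathbb E\iint\min(\varphi_\alpha(x-y),R)\,d\mu_t^{\otimes2}\le C_*+R\,\mu_0^{\otimes2}(x=y).\tag{11}$$

### 3.2 Proof of Theorem 1

**The case $d\le3$.** We use (9) with $\alpha=-1/4$. Since $\frac74\cdot\frac3{d+2}>1$, Lemma 4 and (8) give, for large $K$,
$$\mathsf D|Z|^{1/4}\le(C-cK^2)|Z|^{1/4}\le-|Z|^{1/4}\qquad\text{when }|Z|\le r:=r_0/K.$$
Suppose that $|Z_\tau|\le r/16$ at a stopping time $\tau$. Then $e^{t-\tau}|Z_t|^{1/4}$ is a nonnegative supermartingale until $|Z|$ reaches $r$. With conditional probability at least $1/2$ this never happens, and in that case $Z_t\to0$.

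Next, $Z$ reaches the ball of radius $r/16$ after any finite stopping time. To see this, take a smooth $\phi\ge0$ on $\mathbb T^d$ whose critical points all lie inside this ball, for instance a Morse function composed with a suitable diffeomorphism. Outside the ball, the diffusion matrix of $Z$ is uniformly elliptic, by Lemma 4(4) and because $M_\mu$ is bounded below. For large $\Lambda$, the bounded process $e^{\Lambda\phi(Z)}$ therefore has drift at least $1$ there. The hitting time thus has finite expectation.

Repeating these attempts shows that $X_t(x)-X_t(0)\to0$ almost surely, for each $x$. By Fubini's theorem and dominated convergence, $\int|X_t(x)-X_t(0)|\,\mu_0(dx)\to0$ almost surely.

**The case $d\ge5$.** We need a controllability statement, proved in Appendix 6.2.

**Lemma 6.** *Let $d\ge2$. If the support of an invariant law contains a non-atomic measure, then this support is $\mathcal P$.*

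Let $\mathcal I_\alpha$ be the set of invariant laws $\Pi$ with $\Pi(V_\alpha)\le C_*$. It is compact. If $\mu_0$ is non-atomic, (11) and the Feller property show that every limit point of $\frac1t\int_0^tP_{t'}(\mu_0,\cdot)\,dt'$ belongs to $\mathcal I_\alpha$. In particular $\mathcal I_\alpha$ is not empty.

Let $O\subset\mathcal P$ be a nonempty open set. The map $\Pi\mapsto\Pi(O)$ is lower semicontinuous, and it is positive on $\mathcal I_{1/4}$ by Lemma 6. It is therefore bounded below on $\mathcal I_{1/4}$ by some $\kappa>0$. Hence $\limsup_tP_t(\mu_0,O)\ge\kappa$ for every non-atomic $\mu_0$.

The event $E$ that $\mu_t\in O$ at arbitrarily large times thus has probability at least $\kappa$. Since $\mu_t$ remains non-atomic, the Markov property gives $\mathbb P(E\mid\mathcal F_t)\ge\kappa$ for all $t$. By Lévy's zero-one law, $\mathbb P(E)=1$. We conclude by letting $O$ run through a countable basis. ∎

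### 3.3 Proof of Theorem 2

Let $F_\varepsilon(\rho)=F(\rho)+\varepsilon\int\rho\ln\rho\ge F(\rho)$. We use the following result of [10, 27]. If $F$ is convex and the probability measures proportional to $e^{-F'(\mu,\cdot)/\varepsilon}$ satisfy a log-Sobolev inequality uniformly in $\mu$, then $F_\varepsilon(\rho_t)-\min F_\varepsilon$ decays along (2) at a uniform exponential rate.

Here the log-Sobolev inequality follows from the Holley–Stroock perturbation lemma. Moreover $\|\rho_1\|_\infty\le C$ for every initial measure [3]. Hence $F(\rho_T)\le\min F_\varepsilon+Ce^{-cT}$ for $T\ge1$.

The energy $F$ is Lipschitz for the $H^{-s}$ norm. Convolving a minimizer of $F$ with the heat kernel at time $\varepsilon$ moves it by $O(\varepsilon)$ in $H^{-s}$ and produces a density $O(\varepsilon^{-d/2})$. We can thus fix $T$ such that, for every $\rho_0\in\mathcal P$,
$$F(\rho_T)\le\min F+C_F\,\varepsilon\ln(1/\varepsilon).\tag{12}$$

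Now take $\rho_0=\mu_t$ and set $u_r=\mu_{t+r}-\rho_r$. By (6) and (7),
$$du=\big(\varepsilon\Delta u-A_{\tilde b_\mu}u-A_{\tilde b_\mu-\tilde b_\rho}\rho+\mathcal R\big)dr-\sqrt{2\varepsilon}\sum_jA_{S_j}\mu\,dW^j,\qquad\|\mathcal R\|_{H^{-s}}\le e^{-K}.$$
We have $|\langle u,A_{\tilde b_\mu}u\rangle_{H^{-s}}|\le C\|u\|^2_{H^{-s}}$ by the usual commutator estimate (Lemma 8 below). By Assumption 1, $\|A_{\tilde b_\mu-\tilde b_\rho}\rho\|_{H^{-s}}\le C\|u\|_{H^{-s}}$. Finally,
$$\sum_j\|A_{S^0_j}\mu\|_{H^{-s}}^2=\sum_\xi(1+|\xi|^2)^{-s}\iint\xi\cdot Q_K(x-y)\xi\;e^{-i\xi\cdot(x-y)}d\mu^{\otimes2}\le C\iint|Q_K(x-y)|\,d\mu^{\otimes2}.$$
By Lemma 4, $|Q_K|\le CK^{-1/4}\min(\varphi_{1/4},K^{1/4})$. Itô's formula, Grönwall's lemma and (11) then give
$$\limsup_{t\to\infty}\mathbb E\|\mu_{t+T}-\rho_T\|^2_{H^{-s}}\le Ce^{CT}\big(K^{-1/4}+N_0^{-1}\big).$$
For large $N_0$ and $K$, this implies $\limsup_t\mathbb E|F(\mu_{t+T})-F(\rho_T)|\le\varepsilon$. With (12) and a larger $C_F$, the theorem follows. ∎

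## 4 Proof of Theorem 3

Set $\gamma=d-\frac14$, so that $\gamma>4$. Take $\alpha=9/4$ under (E.1) and $\alpha=1/4$ under (E.2), and write $V=V_\alpha$.

### 4.1 A norm dissipated by the noise

Lemma 5 only controls positive measures. For differences of measures we need an inequality in Fourier variables, which requires a modified Sobolev weight. It is constructed in Appendix 6.3.

**Lemma 7.** *Let $d\ge5$. For large $K$ there is an even, locally Lipschitz function $a_K$ on $\mathbb R^d\setminus\{0\}$, proportional to $|\xi|^{-\gamma}$ outside a ball, such that*
$$c|\xi|^{-\gamma}\le a_K(\xi)\le C|\xi|^{-\gamma},\qquad|\nabla a_K(\xi)|\le C|\xi|^{-\gamma-1}.$$
*Setting $a_K(0)=1$ and $n_K(\xi)=q\sum_{k\in\mathcal Z_K}((\xi+k)\cdot k)^2a_K(\xi+k)$, we have, for all $\xi\in\mathbb Z^d\setminus\{0\}$,*
$$n_K(\xi)-|\xi|^2a_K(\xi)\le-c\min(|\xi|,K)^2a_K(\xi),\qquad n_K(\xi)\le CK^{2-\gamma/2}a_K(\xi)^{1/2}.\tag{13}$$

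For real distributions, let $\langle u,v\rangle=\sum_\xi a_K(\xi)\hat u(\xi)\overline{\hat v(\xi)}$. The associated norm $\|\cdot\|$ is equivalent to that of $H^{-\gamma/2}$, uniformly in $K$. For $j=1,2$ we write $\|\cdot\|_j$ for the norm of $H^{j-\gamma/2}$. Note that $\|\cdot\|_2\le\|\cdot\|_{L^2}$. By (10), $\|\mu\|^2\le CV(\mu)$, and under (E.1) also $\|\mu\|_1^2\le CV(\mu)$.

The family $f^K$ is a unitary transform of $(\sqrt q\,e^{ik\cdot x})_{k\in\mathcal Z_K}$. Therefore
$$\sum_j\langle A_{S_j^0}u,A_{S_j^0}v\rangle=\sum_\xi n_K(\xi)\hat u(\xi)\overline{\hat v(\xi)}.\tag{14}$$

The following commutator estimates are proved in Appendix 6.4. Their left sides are defined for smooth $u,u'$ and extended by continuity.

**Lemma 8.** *For smooth vector fields $Y,Y'$:*

1. $|\langle u,A_Yu\rangle|\le C\|Y\|_{\mathcal C^m}\|u\|^2$*;*
2. $|\langle u,A_{Y,Y'}u'\rangle+\langle A_Yu,A_{Y'}u'\rangle|\le C_K\|Y\|_{\mathcal C^m}\|Y'\|_{\mathcal C^m}\|u\|\,\|u'\|_1$*;*
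3. $|\langle u,A_{Y,Y'}u\rangle+\langle A_Yu,A_{Y'}u\rangle|\le C_K\|Y\|_{\mathcal C^m}\|Y'\|_{\mathcal C^m}\|u\|^2$*.*

*Estimates 1 and 3 also hold for the scalar product of $H^{-s}$, with constants depending only on $d$.*

### 4.2 Comparing two solutions

Let $\mu_0\neq\nu_0$ have finite energy $V$, and let $\mu_t$ solve (3). Set $J=J_K$ under (E.1) and $J=\mathrm{Id}$ under (E.2). Define $\nu_t$ by (3), with the same $W$ and with the additional drift $J(\tilde b_{\mu_t}-\tilde b_{\nu_t})$. This system is again Lipschitz. Its drifts are bounded in $\mathcal C^m$ uniformly in $K$, so Lemma 5 applies to both measures.

In both cases the additional drift is a linear combination of the columns of $\nabla f$. Since $M_\nu$ is invertible, we can write
$$J(\tilde b_{\mu_t}-\tilde b_{\nu_t})=\sqrt{2\varepsilon}\,S_{\nu_t}h_t,\qquad|h_t|\le C'\|\mu_t-\nu_t\|_{H^{-s}},\tag{15}$$
where $h$ is adapted and $C'$ depends on all the parameters. Thus $\nu$ solves the original equation driven by $W+\int_0^\cdot h_t\,dt$. We set
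$$u_t=\mu_t-\nu_t,\qquad\mathcal N_t=\|u_t\|^2_{H^{-s}},\qquad\mathcal V_t=V(\mu_t)+V(\nu_t)\ge1.$$

**Proposition 9.** *There are $c\in(0,1)$, a quantity $\Theta=\Theta_K\ge1$ bounded by a power of $K$, and a quantity $\delta=\delta_K\in(0,1)$ which is $O(K^{-n})$ for every $n$, with the following property. For large parameters, there is a positive Itô process $\mathcal H$ with $\mathcal H_0=\|u_0\|^2$ and $\|u_t\|^2+\mathcal N_t\le\Theta\mathcal H_t$, such that*
$$\begin{aligned}\mathsf D\mathcal H&\le-c\mathcal H+\delta\mathcal N\mathcal V,&|\mathsf M\mathcal H|&\le\Theta(\mathcal H+\delta\mathcal N\mathcal V),\\ \mathsf D\mathcal N&\le\Theta\mathcal N,&|\mathsf M\mathcal N|&\le\Theta\mathcal N,\\ \mathsf D\mathcal V&\le\Theta-\mathcal V,&|\mathsf M\mathcal V|&\le\Theta\mathcal V.\end{aligned}$$

*Proof.* The last line is Lemma 5. In this proof $\delta$ and $\Theta$ may increase from line to line.

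*Step 1: the equation for $u$.* Let $B,S$ be as in (7), and set
$$\bar S=S_\mu-S_\nu,\qquad\bar B=b^\eta_\mu-b^\eta_\nu+(\mathrm{Id}-J)(\tilde b_\mu-\tilde b_\nu).$$
Under (E.2), both vanish. Under (E.1), Assumption 1 and (6) give $\|\bar B\|_{\mathcal C^m}\le\delta\sqrt{\mathcal N}$ and $\|\bar S\|_{\mathcal C^m}\le C_K\eta_0^{-1}\sqrt{\mathcal N}$. Subtracting the two equations,
$$du=(-A_Bu+\varepsilon\Delta_Su+\mathcal R)\,dt-\sqrt{2\varepsilon}\sum_j(A_{S_j}u+A_{\bar S_j}\nu)\,dW^j,$$
where
$$\mathcal R=-A_{\bar B}\nu+\varepsilon\sum_j(2A_{S_j,\bar S_j}-A_{\bar S_j,\bar S_j})\nu.$$

Apply Itô's formula in $H^{-s}$. The terms which do not involve $\bar B$ or $\bar S$ are bounded by $\Theta\mathcal N$, by Lemma 8 and because $\sum_j\|S_j\|_{\mathcal C^m}^2$ is bounded by a power of $K$. The other terms are bounded by $\delta\mathcal N$, because $\nu$ is bounded in $H^{2-s}$; in the cross term we pair $A_{S_j}u\in H^{-s-1}$ with $A_{\bar S_j}\nu\in H^{1-s}$. This proves the bounds on $\mathcal N$.

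*Step 2: separating the low frequencies.* Let $L$ and $\lambda$ be constants independent of $K$, fixed in Step 3. Define $v$ pathwise by the linear parabolic equation
$$\partial_tv=\varepsilon\Delta v-A_Bv+\lambda J_L(u-v),\qquad v_0=0,$$
and set $w=u-v$. The relaxation term is borrowed from data assimilation [4]. Both $v$ and $w$ are adapted and have mean zero.

Since $B$ is bounded, the fundamental solution of $\partial_t=\varepsilon\Delta-A_B$ over a unit time interval is bounded above and below by deterministic positive constants [3]. The lower bound gives a contraction in $L^1$ on mean-zero functions, and the upper bound maps $L^1$ to $L^2$. Together with the $L^2$ energy estimate for short times, this shows that the propagator from time $r$ to time $t$ has norm at most $Ce^{-\varkappa(t-r)}$ on mean-zero $L^2$ functions. Here $\varkappa\in(0,1)$ is independent of $K$. By Duhamel's formula and the Cauchy–Schwarz inequality,
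$$\|v_t\|_{L^2}^2\le Cy_t,\qquad y_t:=\int_0^te^{-\varkappa(t-r)}\|w_r\|^2dr.$$
We define $\mathcal H=\|w\|^2+y$. Then $\mathcal H_0=\|u_0\|^2$ and $\|u\|^2+\mathcal N+\|v\|_{L^2}^2\le C\mathcal H$.

*Step 3: the energy estimate.* The equation for $w$ is
$$dw=\big(-A_Bw-\lambda J_Lw+\varepsilon\Delta_Sw+\varepsilon(\Delta_S-\Delta)v+\mathcal R\big)dt-\sqrt{2\varepsilon}\sum_j(A_{S_j}w+A_{S_j}v+A_{\bar S_j}\nu)\,dW^j.$$
Itô's formula gives $\mathsf D\|w\|^2=I_1+2\varepsilon I_2(S)+I_3$, where
$$\begin{aligned}I_1&=-2\langle w,A_Bw\rangle-2\lambda\|J_Lw\|^2,\\ I_2(S)&=\sum_j\big[\langle w,A_{S_j,S_j}w\rangle+\|A_{S_j}w\|^2\big]+\langle w,(\Delta_S-\Delta)v\rangle+\sum_j\big(2\langle A_{S_j}w,A_{S_j}v\rangle+\|A_{S_j}v\|^2\big),\\ I_3&=-2\langle w,A_{\bar B}\nu\rangle+4\varepsilon\sum_j\big[\langle w,A_{S_j,\bar S_j}\nu\rangle+\langle A_{S_j}w,A_{\bar S_j}\nu\rangle\big]\\&\qquad+2\varepsilon\sum_j\big(-\langle w,A_{\bar S_j,\bar S_j}\nu\rangle+2\langle A_{S_j}v,A_{\bar S_j}\nu\rangle+\|A_{\bar S_j}\nu\|^2\big).\end{aligned}$$
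The square brackets are understood as in Lemma 8. To justify the formula, apply it first with the weights $a_K(\xi)/(1+|\xi/n|^2)$, for which Lemma 8 holds uniformly in $n$. Then let $n\to\infty$, using that $\mathcal V$ is locally bounded in time.

By (13) and (14),
$$I_2(S^0)\le-c_0\sum_\xi\min(|\xi|,K)^2a_K(\xi)|\hat w(\xi)|^2+CK^{2-\gamma/2}\mathcal H,$$
where $c_0$ is the constant in (13). By Lemma 8(3), (6) and $\|v\|_2\le\|v\|_{L^2}$, we have $|I_2(S)-I_2(S^0)|\le\delta\mathcal H$.

By Lemma 8(1), $2|\langle w,A_Bw\rangle|\le C_0\|w\|^2$ with $C_0$ independent of $K,L,\lambda$. We choose $L$ and $\lambda$ by $2\lambda=2\varepsilon c_0L^2=C_0+2$. Treating the frequencies $|\xi|\le L$ and $|\xi|>L$ separately, we get for $K\ge L$
$$I_1+2\varepsilon I_2(S)\le-2\|w\|^2+\big(CK^{2-\gamma/2}+\delta\big)\mathcal H.$$

Under (E.2), $I_3=0$. Under (E.1), Lemma 8(2) gives
$$|I_3|\le\delta\Big(\sqrt{\mathcal N}\,(\|w\|+\|v\|_1)\|\nu\|_1+\mathcal N\,(\|w\|_1+\|\nu\|_1)\|\nu\|_1\Big).$$
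We have $\|w\|_1\le\|\mu\|_1+\|\nu\|_1+\|v\|_{L^2}$, $\mathcal N\le C$, and $\|\mu\|_1^2+\|\nu\|_1^2\le C\mathcal V$. The last bound is where $d\ge11$ is needed. Hence $|I_3|\le\delta(\mathcal H+\mathcal N\mathcal V)$.

Since $\dot y=\|w\|^2-\varkappa y$, we obtain
$$\mathsf D\mathcal H\le\big(-\varkappa+CK^{2-\gamma/2}+\delta\big)\mathcal H+\delta\mathcal N\mathcal V.$$
As $\gamma>4$, this is the announced bound with $c=\varkappa/2$ for large $K$.

The components of $\mathsf M\mathcal H$ are $-2\sqrt{2\varepsilon}\,\langle w,A_{S_j}w+A_{S_j}v+A_{\bar S_j}\nu\rangle$. By Lemma 8(1), $|\mathsf M\mathcal H|\le\Theta\mathcal H+\delta\sqrt{\mathcal H\mathcal N\mathcal V}$, which gives the remaining bound. Finally $\mathcal H>0$, because $\|w\|^2$ is continuous and $w_0\ne0$. ∎

The term $\delta\mathcal N\mathcal V$ cannot be treated by Grönwall's lemma, since we have no exponential moments of $\mathcal V$. We include it in the distance instead. With $c,\Theta,\delta$ now fixed, let $n=10\Theta^2$ and $\Lambda=2n\Theta/c$. Writing $\mathcal V=V(\mu)+V(\nu)$, define
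$$\psi(\mu,\nu)=\Big(\|\mu-\nu\|^2+\sqrt\delta\,\|\mu-\nu\|_{H^{-s}}^2\mathcal V\Big)(\Lambda+\mathcal V)^n.$$

**Proposition 10.** *For large parameters there are $\beta\in(0,1/4]$ and $C',c'>0$, depending on all the parameters, such that $\varrho=\psi^\beta$ satisfies, for all $t\ge0$ and $\lambda>0$,*
$$\mathbb E\varrho(\mu_t,\nu_t)\le C'e^{-c't}\varrho(\mu_0,\nu_0),\qquad\mathbb P\Big(\int_0^\infty|h_t|^2dt\ge\lambda\Big)\le C'\lambda^{-2\beta}\varrho(\mu_0,\nu_0)^2.$$

*Proof.* Let $R=\mathcal H+\sqrt\delta\,\mathcal N\mathcal V$. Proposition 9 gives $\mathsf D(\mathcal N\mathcal V)\le3\Theta^2\mathcal N\mathcal V$, and then
$$\mathsf DR\le-cR+5\Theta^2\sqrt\delta\,\mathcal N\mathcal V,\qquad|\mathsf MR|\le3\Theta R.$$
Since $\mathcal N\le\Theta\mathcal H$, we also have $\sqrt\delta\,\mathcal N\mathcal V\le R\min(1,\Theta\sqrt\delta\,\mathcal V)$. For $\Psi=R(\Lambda+\mathcal V)^n$, it follows that
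$$\mathsf D\ln\Psi\le-c+5\Theta^2\min(1,\Theta\sqrt\delta\,\mathcal V)+\frac{n\Theta}\Lambda-\frac{n\mathcal V}{\Lambda+\mathcal V}.$$
The third term equals $c/2$, and $n\mathcal V/(\Lambda+\mathcal V)\ge5\Theta^2\min(1,\mathcal V/\Lambda)$. For large $K$ we have $\Theta\sqrt\delta\le1/\Lambda$, because $\Theta\Lambda$ is bounded by a power of $K$. Therefore
$$\mathsf D\ln\Psi\le-c/2,\qquad|\mathsf M\ln\Psi|\le(3+n)\Theta.$$
For small $\beta$, both $(e^{ct/4}\Psi_t)^\beta$ and $(e^{ct/4}\Psi_t)^{2\beta}$ are thus supermartingales.

We have $\Psi_0=\psi(\mu_0,\nu_0)$ and $\psi(\mu_t,\nu_t)\le\Theta\Psi_t$, which gives the first claim. By (15), $\int_0^\infty|h_t|^2dt\le C'\sup_te^{ct/4}\Psi_t$. The second claim follows from the maximal inequality for nonnegative supermartingales. ∎

### 4.3 Conclusion

From now on, constants may depend on all the parameters. Write $\varrho_0=\varrho(\mu_0,\nu_0)$.

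*Step 1: the cost of the shift.* For $T>0$, let $\mathsf t$ be the total variation distance between $\mathrm{Law}(\nu_T)$ and $P_T(\nu_0,\cdot)$. Since $h$ is bounded, Girsanov's theorem and pathwise uniqueness bound $\mathsf t$ by the total variation distance between the law of $\tilde W=W+\int_0^\cdot h$ on $[0,T]$ and the Wiener measure $\mathbf W$.

Let $\tau$ be the first time at which $\int_0^t|h|^2$ reaches $\lambda$, and let $W'=W+\int_0^{\cdot\wedge\tau}h$. By Girsanov's theorem, the law of $W'$ has relative entropy at most $\lambda/2$ with respect to $\mathbf W$. With the Cauchy–Schwarz inequality it also gives $\mathbb P(W'\in E)\le e^{\lambda/2}\mathbf W(E)^{1/2}$ for every Borel set $E$. We deduce two bounds, both uniform in $T$.

- If $\varrho_0\le1$, take $\lambda=\varrho_0^2$. Pinsker's inequality and Proposition 10 give $\mathsf t\le\varrho_0/2+C\varrho_0^{2-4\beta}\le C_1\varrho_0$, with $C_1\ge1$.
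- If $\varrho_0\le R_0$, choose $\lambda=\lambda(R_0)$ such that $\mathbb P(\tau<\infty)\le1/2$. Then $\mathbb P(\tilde W\in E)\le3/4$ whenever $\mathbf W(E)\le e^{-\lambda}/16$. Hence $\mathsf t\le1-e^{-\lambda}/16$.

*Step 2: contraction.* Glue $(\mu_T,\nu_T)$ to a maximal coupling of $\mathrm{Law}(\nu_T)$ and $P_T(\nu_0,\cdot)$. This defines a Markov coupling $(\mu_0,\nu_0)\mapsto(\mu_T,\nu'_T)$ of $P_T$ on $\{V<\infty\}$, with $\mathbb P(\nu_T'\ne\nu_T)=\mathsf t$. On the diagonal we let the two components coincide.

Let $\mathsf d=\min(1,4C_1\varrho)$, and write $\mathsf d_0=\mathsf d(\mu_0,\nu_0)$ and $\mathsf d_T=\mathsf d(\mu_T,\nu_T')$. For $T\ge\ln4$, Proposition 10 and Lemma 5 give
$$\mathbb E\,\mathsf d_T\le\mathsf t+Ce^{-cT}\varrho_0,\qquad\mathbb E\big[V(\mu_T)+V(\nu'_T)\big]\le\tfrac14\mathcal V_0+C_2.$$
Note that $\varrho_0$ is bounded on $\{\mathcal V_0\le4C_2\}$. By Step 1, we can fix $T$ and $\kappa>0$ such that $\mathbb E\,\mathsf d_T\le(1-\kappa)\mathsf d_0$ whenever $\mathsf d_0<1$ or $\mathcal V_0\le4C_2$.

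Following [20], set $\tilde{\mathsf d}=\big(\mathsf d\,(1+\kappa\mathcal V/C_2)\big)^{1/2}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\,\tilde{\mathsf d}_T)^2\le\mathbb E\,\mathsf d_T\;\Big(1+\kappa+\frac{\kappa\mathcal V_0}{4C_2}\Big).$$
If $\mathsf d_0<1$ or $\mathcal V_0\le4C_2$, this is at most $(1-\kappa^2)\tilde{\mathsf d}_0^2$. Otherwise it is at most $1+\kappa\mathcal V_0/(2C_2)\le\frac{1+2\kappa}{1+4\kappa}\tilde{\mathsf d}_0^2$. Iterating, $\mathbb E\,\tilde{\mathsf d}_{jT}\le Ce^{-cj}\mathcal V_0^{1/2}$ for all $j\in\mathbb N$.

Mollifying test functions gives $\mathcal W_1(\mu,\nu)\le C(r+r^{-\gamma/2}\|\mu-\nu\|)$ for all $r\in(0,1]$. Hence $\mathcal W_1\le C\tilde{\mathsf d}^{\,c}$ for some $c\in(0,1]$. Take any $\Pi$ in the set $\mathcal I_\alpha$ of Section 3.2. Using Jensen's inequality and integrating $\nu_0$ against $\Pi$, we get
$$\mathbb W\big(P_{jT}(\mu,\cdot),\Pi\big)\le Ce^{-cj}V(\mu)^{1/2}.\tag{16}$$

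*Step 3: arbitrary initial conditions.* Let $\mu_0\in\mathcal P$ and $t\ge0$. Set
$$\omega=\min\Big(1,\;e^{-t}+\mu_0^{\otimes2}\big(|x-y|\le e^{-t/5}\big)\Big),\qquad r=\omega^{1/\alpha},\qquad j=\lfloor c_1\ln(1/\omega)\rfloor.$$
Since $\ln(1/\omega)\le t$, for a small enough $c_1$ we have $jT\le t/2$ and $e^{C'jT}r^2\le r$, where $C'$ is the constant in (4).

Let $\bar\mu$ be the convolution of $\mu_{t-jT}$ with the uniform law on the ball of radius $r$. Then
$$\mathcal W_2(\bar\mu,\mu_{t-jT})\le r,\qquad V(\bar\mu)\le C\iint\min(\varphi_\alpha(x-y),r^{-\alpha})\,d\mu_{t-jT}^{\otimes2}.$$
Pairs of particles initially at distance at most $e^{-t/5}$ contribute at most $r^{-\alpha}\omega=1$ to this integral. For the other pairs, Lemma 5 and $\alpha<5/2$ give
$$\mathbb E\varphi_\alpha(Z_{t-jT})\le Ce^{-t/2+\alpha t/5}+C_*\le C.$$
Thus $\mathbb EV(\bar\mu)\le C$. By the Markov property, (4) and (16),
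$$\mathbb W(\mathrm{Law}(\mu_t),\Pi)\le r^{1/2}+Ce^{-cj}\le C\omega^{c'}.$$
This is (5).

The law $\Pi$ is carried by non-atomic measures because $\Pi(V)<\infty$, and it has full support by Lemma 6. By (5) it attracts every non-atomic initial condition, which gives uniqueness. ∎

## 5 Some simple examples

In this section all statements are for large parameters.

### 5.1 A repulsive interaction

Let $F(\mu)=\frac12\iint G(x-y)\,d\mu^{\otimes2}$, where $G$ is smooth, even and non-constant, with nonnegative Fourier coefficients. Then $F$ is convex. It is minimized by the Lebesgue measure and maximized by the Dirac masses.

If $d\le3$, Theorem 1 shows that $F(\mu_t)\to\max F$ almost surely. This happens for arbitrarily small $\varepsilon$, and even if $\mu_0$ is a minimizer. If $d\ge5$ and $\mu_0$ is non-atomic, the same algorithm eventually keeps the expected energy within $O(\varepsilon\ln(1/\varepsilon))$ of $\min F$.

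### 5.2 Fitting finitely many data

Let $F(\mu)=\sum_i(\mu(g_i)-y_i)^2$, the empirical risk of a two-layer model with smooth periodic features $g_i$. For $d\ge5$, Theorem 2 applies to a fixed, large enough number of particles. It only requires distinct initial positions, whereas the results of [11] for (1) require a condition on the initial support. If $\eta=\infty$, Theorem 3 applies through (E.2). Theorems 1 and 3 remain valid when the square is replaced by any smooth non-convex loss.

## 6 Appendix

Let $\mathfrak m_K=qK^2\sum_{k\in\mathcal Z_K}\delta_{k/K}$. These measures are symmetric, are supported in the unit ball, and satisfy $\int kk^Td\mathfrak m_K=I_d$. They converge weakly to the multiple $\mathfrak m$ of the Lebesgue measure on the unit ball with the same normalization.

### 6.1 Proof of Lemma 4

*Point 1.* Clearly $|Q_K|\le C$. Multiplying $Q_K$ by $1-e^{iz_j}$ replaces its Fourier coefficients by their differences in the direction $e_j$. On each of the $O(K^{d-1})$ relevant lattice lines, the total variation of these coefficients is $O(qK^2)$. Hence $|1-e^{iz_j}||Q_K(z)|\le C/K$, and we choose $j$ with $|z_j|$ maximal.

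*Points 2 and 3.* On $\mathbb R^d$, let
$$\Gamma(y)=\int kk^T(1-\cos(k\cdot y))\,\mathfrak m(dk).$$
The matrix $\Gamma-I_d$ is the Hessian of the radial function $\int\cos(k\cdot y)\,\mathfrak m(dk)$. With $r=|y|$, the radial and transverse eigenvalues of $\Gamma(y)$ are therefore
$$\ell=\int k_1^2\big(1-\cos(rk_1)\big)d\mathfrak m,\qquad\ell_\perp=\int k_1^2\Big(1-\frac{\sin(rk_1)}{rk_1}\Big)d\mathfrak m.$$
The Cusa–Huygens inequality $1-\cos t\le3(1-\frac{\sin t}t)$ holds for all real $t\neq0$, because $t-\frac{3\sin t}{2+\cos t}$ has derivative $\big(\frac{1-\cos t}{2+\cos t}\big)^2$. Thus $\ell\le3\ell_\perp$, and $\ell/\ell_\perp\to3$ as $r\to0$. Since $\operatorname{tr}\Gamma=\ell+(d-1)\ell_\perp$, we obtain
$$\ell\le\tfrac3{d+2}\operatorname{tr}\Gamma,\qquad\lim_{y\to0}\frac\ell{\operatorname{tr}\Gamma}=\tfrac3{d+2},\qquad\operatorname{tr}\Gamma(y)\ge c\min(1,|y|^2).\tag{17}$$

For each $R$, equicontinuity of the integrands shows that $|y|^{-2}\Gamma_K(y/K)\to|y|^{-2}\Gamma(y)$ uniformly on $0<|y|\le R$. This gives Point 3, and Point 2 for $K|z|\le R$. For $K|z|\ge R$, Point 1 gives $\Gamma_K=I_d+O(1/R)$. As $\frac1d\le\frac3{d+2}$, Point 2 follows by taking $R$ large.

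*Point 4.* Suppose $z_i\notin2\pi\mathbb Z$. Then $1-\cos(k\cdot z)>0$ for $k=e_i$ and, for each $j\ne i$, for at least one of $k=e_j$ and $k=e_i+e_j$. These vectors belong to $\mathcal Z_K$ and span $\mathbb R^d$. ∎

### 6.2 Proof of Lemma 6

The argument is of the type used in ensemble control [1]. Let $\mathcal S$ be the support of an invariant law $\Pi$. Let $\mathfrak g$ be the set of smooth vector fields $Y$ whose flow satisfies $(e^{tY})_\#\mathcal S\subset\mathcal S$ for all $t\in\mathbb R$. Since $\mathcal S$ is closed, the product formulas for sums and brackets of flows show that $\mathfrak g$ is a Lie algebra. It is also closed for $\mathcal C^1$ convergence among smooth fields.

*The noise fields belong to $\mathfrak g$.* Let $Y=\nabla f\,h$ with $h\in\mathbb R^p$, and let $\mu_0\in\mathcal S$. On $[0,T]$, apply Girsanov's theorem with the bounded shift $(\sqrt{2\varepsilon}\,T)^{-1}M_{\mu_t}^{-1}h$. Under an equivalent probability, (3) has the additional drift $Y/T$. By Grönwall's lemma, the expectation of $|X_T(x)-e^Y(x)|$ under this probability is $O(\sqrt T)$, uniformly in $x$.

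Hence, for any open neighborhood $O$ of $(e^Y)_\#\mu_0$, we have $P_T(\mu_0,O)>0$ for small $T$. By the Feller property, $P_T(\cdot,O)$ is positive near $\mu_0$, so $\Pi(O)>0$. Thus $(e^Y)_\#\mu_0\in\mathcal S$, and $Y\in\mathfrak g$ since $h$ is arbitrary.

*All smooth fields belong to $\mathfrak g$.* Write $\chi_k=e^{\mathrm ik\cdot x}$. The complexification $\mathfrak g_{\mathbb C}$ contains $k\chi_k$ for $|k|\le2$, and
$$[u\chi_k,v\chi_l]=\mathrm i\big((u\cdot l)v-(v\cdot k)u\big)\chi_{k+l}.$$
For $i\neq j$, taking $u=k=\pm e_i+e_j$ and $v=l=-e_j$ yields $(\pm e_i+2e_j)\chi_{\pm e_i}$. Hence $\mathbb C^d\chi_{\pm e_i}\subset\mathfrak g_{\mathbb C}$.

Suppose that $\mathbb C^d\chi_l\subset\mathfrak g_{\mathbb C}$ with $l\neq0$. Given $i$, pick $j$ with $l_j\ne0$, and with $j\neq i$ if possible. Then
$$[e_j\chi_{\pm e_i},v\chi_l]=\mathrm i(l_jv\mp v_ie_j)\chi_{l\pm e_i}.$$
The map $v\mapsto l_jv\mp v_ie_j$ is onto unless $l=\pm e_i$, with the same sign. In that case its range is $e_i^\perp$, and the missing field $e_i\chi_{\pm2e_i}$ is one of the generators. By induction $\mathfrak g$ contains all trigonometric fields, and thus all smooth fields.

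*Conclusion.* Let $\mu\in\mathcal S$ be non-atomic and let $\kappa>0$. Choose a grid whose faces are $\mu$-negligible and whose cubes have mass at most $\kappa$. Some smooth field contracts each open cube to its center as $t\to\infty$. So $\mathcal S$ contains a finitely supported measure with atoms of mass at most $\kappa$.

Since $d\ge2$, flows can move these atoms one at a time while fixing the others. As $\mathcal S$ is closed, the atoms can be placed anywhere. Letting $\kappa\to0$ gives $\mathcal S=\mathcal P$. ∎

### 6.3 Proof of Lemma 7

Define
$$\mathcal Ta(x)=\int((x+k)\cdot k)^2a(x+k)\,\mathfrak m(dk),\qquad\mathcal La=\mathcal Ta-|x|^2a.$$
Define $\mathcal T_K$ and $\mathcal L_K$ in the same way with $\mathfrak m_K$, omitting the term $x+k=0$. We first find a weight for $\mathcal L$, and then pass to the lattice.

*Step 1: powers.* Let $p_\alpha(x)=|x|^{\alpha-d}$ with $\alpha\in\{\frac14,\frac3{10}\}$, and let $G_{ij}(x)=x_ix_jp_\alpha(x)$. The fourth moments of $\mathfrak m$ are $c_4(\delta_{ij}\delta_{ln}+\delta_{il}\delta_{jn}+\delta_{in}\delta_{jl})$ with $c_4>0$. Expanding $G_{ij}(x+k)$ to second order in $k$ gives, as $|x|\to\infty$,
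$$\begin{aligned}\mathcal Lp_\alpha&=\frac{c_4}2\Big(\sum_i\Delta G_{ii}+2\sum_{i,j}\partial_i\partial_jG_{ij}\Big)+O(|x|^{-1}p_\alpha)\\&=\Big(\frac{c_4}2\,\alpha(3\alpha+4-d)+O(|x|^{-1})\Big)p_\alpha.\end{aligned}\tag{18}$$
The leading coefficient is negative because $d\ge5$. Moreover $\mathcal Tp_\alpha$ is bounded, while $|x|^2p_\alpha\to\infty$ at the origin. Hence, for some $R_0$,
$$\mathcal Lp_\alpha\le-c\min(1,|x|^2)\,p_\alpha\qquad\text{outside the annulus }\{R_0^{-1}\le|x|\le R_0\}.$$

*Step 2: a corrector.* We construct $a_*=H/|x|^2$, with $H\ge0$ even and locally Lipschitz on $\mathbb R^d$, such that $\mathcal La_*=-e^{-|x|^2}$.

Let $\Xi_t$ be the isotropic Brownian flow on $\mathbb R^d$ with the smooth covariance $I_d-\Gamma$, see [5]. The difference $Z_t^z=\Xi_t(x+z)-\Xi_t(x)$ is a diffusion with generator $\Gamma:\nabla^2$, whose law does not depend on $x$. Let $\phi(z)=\int e^{iy\cdot z-|y|^2}dy$ and, for $\lambda>0$,
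$$u_\lambda(z)=\mathbb E\int_0^\infty e^{-\lambda t}\phi(Z^z_t)\,dt.$$
This function is bounded, continuous and even. It is positive definite, because $\phi$ is and $Z_t^{z-z'}$ has the law of $\Xi_t(z)-\Xi_t(z')$. By Bochner's theorem, $u_\lambda(z)=\int e^{iy\cdot z}a^\lambda(dy)$ for a finite positive measure $a^\lambda$. The equation $(\lambda-\Gamma:\nabla^2)u_\lambda=\phi$ holds in the sense of distributions. In Fourier variables it reads
$$(\lambda+|x|^2)a^\lambda=H^\lambda,\qquad H^\lambda:=e^{-|x|^2}+\mathcal Ta^\lambda.\tag{19}$$

By (17) and the computation (9),
$$\Gamma:\nabla^2|z|^{-1/4}\le-c\min(1,|z|^2)|z|^{-9/4}\le-c'\phi(z).$$
Itô's formula then gives $0\le u_\lambda(z)\le C|z|^{-1/4}$, uniformly in $\lambda$. Integrating against a Gaussian yields $\int e^{-|y|^2}a^\lambda(dy)\le C$.

Now $\mathcal Ta^\lambda=\sum_{i,j}(y_iy_ja^\lambda)*(k_ik_j\mathfrak m)$, and the kernels $k_ik_j\mathfrak m$ are bounded, compactly supported functions of bounded variation. So $H^\lambda$ is locally bounded, uniformly in $\lambda$. By (19), so is $|y|^2a^\lambda$. The convolution formula then shows that $H^\lambda$ is locally Lipschitz, uniformly in $\lambda$.

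Along a sequence $\lambda\to0$, $H^\lambda$ converges locally uniformly to some $H$. By dominated convergence, $H=e^{-|x|^2}+\mathcal T(H/|x|^2)$, which is the required equation.

*Step 3: gluing.* Let $\tilde a=p_{1/4}+p_{3/10}+\Lambda a_*$, with $\Lambda$ so large that $\mathcal L\tilde a\le-1$ on the annulus of Step 1. Then, for every $R$, we have $\mathcal L\tilde a\le-c_R|x|^2\tilde a$ on $0<|x|\le R$.

Let $a=\min(\tilde a,\Lambda'p_{1/4})$, with $\Lambda'\ge1$ so large that $a=\tilde a$ on $|x|\le R_0$. Since $p_{3/10}/p_{1/4}\to\infty$ at infinity, $a=\Lambda'|x|^{-\gamma}$ outside a ball. Thus
$$|x|^{-\gamma}\le a\le\Lambda'|x|^{-\gamma},\qquad|\nabla a|\le C|x|^{-\gamma-1}.$$
The operator $\mathcal T$ preserves order. At each point, $\mathcal La$ is therefore bounded above by $\mathcal L$ applied to the function which achieves the minimum at that point. Hence $\mathcal La\le-c_R|x|^2a$ on $0<|x|\le R$, for every $R$.

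*Step 4: the lattice.* The measures $\mathfrak m_K$ are symmetric, have the same second moments as $\mathfrak m$, and their fourth moments converge to those of $\mathfrak m$. The expansion leading to (18) thus provides $R$, independent of $K$, such that $\mathcal L_Ka\le-ca$ on $|x|\ge R$ for all large $K$.

For $x\in K^{-1}\mathbb Z^d$ with $|x|\le R$, the difference $\mathcal T_Ka(x)-\mathcal Ta(x)$ tends to zero uniformly. Indeed, the region $|x+k|\le r$ contributes $O(r^{d+2-\gamma})$ to both terms, and what remains is a Riemann sum of a uniformly Lipschitz function. As $|x|^2a$ is bounded below on $0<|x|\le R$, we conclude that for large $K$ and all $x\in K^{-1}\mathbb Z^d\setminus\{0\}$,
$$\mathcal L_Ka(x)\le-c\min(1,|x|^2)a(x),\qquad\mathcal T_Ka(x)\le C(1+|x|)^{2-\gamma}.$$

Set $a_K(\xi)=K^{-\gamma}a(\xi/K)$. Then $n_K(\xi)=K^{2-\gamma}\mathcal T_Ka(\xi/K)$, which gives the first inequality in (13). The second follows from $n_K^2/a_K\le C(K+|\xi|)^{4-\gamma}\le CK^{4-\gamma}$. ∎

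### 6.4 Proof of Lemma 8

*Estimate 1.* Symmetrizing in Fourier variables,
$$2\langle A_Yu,u\rangle=\sum_{\xi,\zeta}i\big(\xi a_K(\xi)-\zeta a_K(\zeta)\big)\cdot\hat Y(\xi-\zeta)\,\hat u(\zeta)\overline{\hat u(\xi)}.$$
We claim that
$$|\xi a_K(\xi)-\zeta a_K(\zeta)|\le C(1+|\xi-\zeta|)^\gamma\sqrt{a_K(\xi)a_K(\zeta)}.$$
If $|\xi-\zeta|\le|\xi|/2$, this follows from the bounds on $a_K$ and $\nabla a_K$. Otherwise $|\xi|,|\zeta|\le3|\xi-\zeta|$. The right side is then bounded below, while the left side is bounded above. Young's convolution inequality concludes.

*Estimates 2 and 3.* Outside a finite subset of $\mathbb Z^d$, $a_K$ is proportional to $|\xi|^{-\gamma}$. The associated multiplier is thus an elliptic pseudo-differential operator, and we may use the standard calculus [21, Section 18.1].

Let $\dagger$ denote the adjoint for $\langle\cdot,\cdot\rangle$. The principal symbols of $A_Y$ and $A_Y^\dagger$ are opposite, so $R_Y=A_Y+A_Y^\dagger$ has order zero. Since $A_{Y,Y'}=A_YA_{Y'}+A_{(Y'\cdot\nabla)Y}$,
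$$\langle u,A_{Y,Y'}u'\rangle+\langle A_Yu,A_{Y'}u'\rangle=\langle u,R_YA_{Y'}u'\rangle+\langle u,A_{(Y'\cdot\nabla)Y}u'\rangle.$$
This gives Estimate 2. When $u'=u$, the last term is handled by Estimate 1, and
$$2\langle u,R_YA_{Y'}u\rangle=\big\langle u,\big([R_Y,A_{Y'}]+R_{Y'}R_Y\big)u\big\rangle.$$
The operator on the right has order zero, which gives Estimate 3. The same proofs apply to the weight $(1+|\xi|^2)^{-s}$. ∎
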